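# A QUANTITATIVE EQUIVALENCE OF AUGMENTED AND NONLINEAR LAGRANGIAN DUALITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** For an inequality constrained problem with a nonnegative objective, Yang and Huang proved that the augmented Lagrangian dual has a zero duality gap exactly when the nonlinear Lagrangian dual has one. We strengthen this to two-sided inequalities between the dual functions at finite values of their parameters. The inequalities hold when the functions defining the two Lagrangians are continuous, and they require no convexity, compactness, or constraint qualification. They involve a reduced problem, which can be replaced by the original one under a convexified Slater condition. For Lagrangians of power type we obtain bounds relating the decay exponents of the two gaps, and these are best possible when there are at least two constraints. For compact problems with continuous data we determine when the reduction can be omitted. We also characterize the pairs of Lagrangians for which the original equivalence holds for all problems.

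**Key words.** augmented Lagrangian, nonlinear Lagrangian, duality gap, rate of convergence, facial reduction, exact penalty

**AMS subject classifications.** 90C30, 90C46, 49N15

## 1. Introduction.

The ordinary Lagrangian dual of a nonconvex program may leave a positive duality gap. Two constructions remove it under mild assumptions. One adds a multiple $r$ of an augmenting function $\sigma$ to the Lagrangian [12, section 11.K]. The other combines the objective and the weighted constraints through an increasing function $c$ [14]. Yang and Huang [18, Theorem 3.5] connected the two: if $c$ is continuous and $\sigma$ is finite and convex, then one dual has a zero gap if and only if the other does.

Rubinov, Huang, and Yang [15] explained this theorem by characterizing both properties through lower semicontinuity of the perturbation function. Nonconvex augmenting functions and more general dual schemes were treated in [7, 8, 16, 17], and Dolgopolik [4] gave a formula for the optimal dual value in an axiomatic setting. Exactness and dual attainment are governed by calmness [3, 14]; see [10] for a recent treatment of the sharp Lagrangian. For mixed integer problems, conditions under which a finite $r$ closes the gap are given in [1, 5, 9].

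These results concern the limit of a dual function, or the case in which the limit is reached. They do not compare the speeds at which the two gaps close. Error estimates for penalty functions, such as those in [13], bound the augmented dual function from below. The obstacle to a converse is the free multiplier, which may close the augmented gap at a fixed $r$ while the nonlinear gap decays arbitrarily slowly.

Our first goal is to compare the dual functions themselves. Let $\Psi(r)$ be the augmented dual function maximized over the multiplier. Theorem 3.4 bounds $\Psi(r)$ on both sides by the nonlinear dual function of a *reduced problem*, for all continuous $c$ and $\sigma$. The theorem of Yang and Huang is its limiting case. If $\sigma(u)$ is comparable to $\|u\|^p$ near the origin and $p\ge1$, we obtain

$$\phi_p^*\big(C^{-1}r^{1/p}e\big)\le \Psi(r)\le \phi_1^*(Cre),\qquad r\ge1. \tag{1}$$

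Here $e=(1,\dots,1)$, $C$ is a constant, and $\phi_k^*$ is the nonlinear dual function of $\ell_k$ type for the reduced problem. The reduction adapts to nonconvex problems the idea of facial reduction, due to Borwein and Wolkowicz [2]. Under the Slater condition it is not needed, and $r$ on the right improves to $r^{1/p}$. For $p\le1$ we obtain matching bounds, and hence a criterion for the gap to close at a finite $r$, whether or not an optimal multiplier exists.

Our second goal is to find the exact relation between the rates. For instance, let $\sigma$ be quadratic, and let the $\ell_1$ gap of the reduced problem and the augmented gap have decay exponents $a\in(0,\infty)$ and $b$. Then $a/(a+2)\le b\le a$, and $b\le a/2$ under the Slater condition. With two or more constraints, every pair in these ranges occurs.

Finally, we examine the hypotheses. For compact problems with continuous data we find the exact condition on the constraints under which the reduction can be omitted for every objective. We also find the weakest assumptions on $c$ and $\sigma$ under which the equivalence in [18] holds for all problems. To our knowledge, these characterizations, the comparison with the reduced problem, and the ranges of exponents are new. The equality of the two optimal dual values is essentially known, and we include its proof for completeness.

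Section 2 introduces the dual functions and the reduced problem. Section 3 proves the two-sided inequalities. Section 4 treats rates, and section 5 treats the necessity of the hypotheses.

## 2. Dual functions and the reduced problem.

We use the maximum norm $\|\cdot\|$. Inequalities, positive parts $w^+$, and products $dw$ of vectors are componentwise, and $d_{\min}=\min_jd_j$. Consider the problem (P):

$$\inf\ f(x)\quad\text{s.t.}\quad x\in X,\quad g(x)\le0,$$

where $X\subset R^n$ is closed, $f:X\to R_+$, and $g:X\to R^q$. As in [18], the feasible set $X_0$ is assumed nonempty. No regularity of $f$ or $g$ is assumed unless stated. Let $M$ be the optimal value.

Let $c:R_+\times R^q\to R$ be nondecreasing in each variable and satisfy the two conditions of [18]:

(A) $c(t,w)\ge\max\{t,\gamma w_1,\dots,\gamma w_q\}$ for some constant $\gamma>0$;

(B) $c(t,0)=t$.

The *nonlinear dual function* and its optimal value are

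$$\phi(d)=\inf_{x\in X}c(f(x),dg(x)),\qquad M_N=\sup_{d\ge0}\phi(d).$$

We write $\phi_k$ for the dual functions generated by

$$c_k(t,w)=\Big(t^k+\sum_j(w_j^+)^k\Big)^{1/k}\quad(0<k<\infty),\qquad c_\infty(t,w)=\max\{t,w_1,\dots,w_q\}.$$

The function $\lambda\mapsto\phi_k(\lambda e)$ is nondecreasing.

Following [7], an *augmenting function* is a lower semicontinuous function $\sigma:R^q\to[0,\infty]$ that has bounded level sets and vanishes exactly at $0$. Consequently $\inf_{\|u\|\ge s}\sigma(u)>0$ for each $s>0$. The finite convex augmenting functions of [18] belong to this class and are continuous. Put $\tau(w)=\sigma(-w)$. The *augmented dual function* of [18, Theorem 3.5] is

$$\psi(y,r)=\inf\{f(x)+\langle y,w\rangle+r\tau(w):x\in X,\ w\ge g(x)\}.$$

Set

$$\Psi(r)=\sup_{y\in R^q}\psi(y,r),\qquad M_A=\sup_{r>0}\Psi(r).$$

Then $\Psi$ is nondecreasing and $0\le\psi(0,r)\le\Psi(r)\le M$. Finally, let

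$$v(s)=\inf\{f(x):x\in X,\ g(x)\le se\},\qquad M_*=\lim_{s\downarrow0}v(s)\le M.$$

The first lemma uses the standard argument; compare [4, 15].

**Lemma 2.1.** *If $c$ is continuous at every point $(t,0)$, then $M_N=\sup_{\lambda>0}\phi(\lambda e)=M_*$. If $\inf\{\sigma(u):u<0\}=0$, then $M_A=M_*$.*

*Proof.* Fix $s>0$. For each $x$, either $f(x)\ge v(s)$ or $\max_jg_j(x)>s$. In the latter case $c(f(x),\lambda g(x))\ge\gamma\lambda s$, and every $w\ge g(x)$ has $\|w\|\ge s$. Hence $\phi(\lambda e)\ge v(s)$ and $\psi(0,r)\ge v(s)$ for large $\lambda$ and $r$. This gives the lower bounds.

Choose $x_i$ and $s_i\downarrow0$ with $g(x_i)\le s_ie$ and $f(x_i)\to M_*$. Under the first hypothesis, $\phi(d)\le c(f(x_i),s_id)\to M_*$.

Under the second hypothesis there are $w^i>0$ with $\tau(w^i)\to0$, and therefore $w^i\to0$. Since $v(w^i_{\min})\le M_*$, we have $\psi(y,r)\le M_*+\langle y,w^i\rangle+r\tau(w^i)\to M_*$. □

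*From here until Theorem 5.2, $c$ and $\sigma$ are finite and continuous.* Define the closed image set

$$Z=\operatorname{cl}\{(f(x),w):x\in X,\ w\ge g(x)\}\subset R_+\times R^q.$$

If $(t,w)\in Z$ and $w'\ge w$, then $(t,w')\in Z$. By the definition of $M_*$, we have $(M_*,0)\in Z$, and $t\ge M_*$ whenever $(t,w)\in Z$ and $w\le0$. Continuity and monotonicity give

$$\psi(y,r)=\inf_{(t,w)\in Z}\{t+\langle y,w\rangle+r\tau(w)\},\qquad \phi(d)=\inf_{(t,w)\in Z}c(t,dw). \tag{2}$$

Let $Y=\{y:\psi(y,1)\ge-1\}$. Thus $y\in Y$ if and only if

$$\langle y,w\rangle\ge-(1+t+\tau(w))\qquad\forall(t,w)\in Z. \tag{3}$$

The set $Y$ is closed and convex and contains $0$. The directions in which it is bounded form a linear subspace

$$V=\Big\{w\in R^q:\sup_{y\in Y}|\langle y,w\rangle|<\infty\Big\}.$$

**Definition 2.2.** Let $Z_*=\{(t,w)\in Z:w\in V\}$. The *reduced problem* is to minimize $t$ subject to $(t,w)\in Z_*$ and $w\le0$. Its nonlinear dual function is

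$$\phi^*(d)=\inf_{(t,w)\in Z_*}c(t,dw),$$

written $\phi_k^*$ when $c=c_k$.

The set $Z_*$ is closed and contains $(M_*,0)$. Hence the reduced problem has optimal value $M_*$, and

$$\phi(d)\le\phi^*(d)\le M_*. \tag{4}$$

The *Slater condition* means that $g(\hat x)<0$ for some $\hat x\in X$. The weaker *convexified Slater condition* means that the convex hull of $g(X)$ contains a vector with all components negative. Let $K$ be the convex cone generated by $g(X)\cup R^q_+$, with no closure taken, and put

$$X_*=\{x\in X:-g(x)\in K\}\supset X_0.$$

Thus $x\in X_*$ exactly when $x$ has positive weight in some finite mixture of points of $X$ that satisfies the constraints on average.

**Lemma 2.3.** (i) *Under the convexified Slater condition, $V=R^q$ and $\phi^*=\phi$.*

(ii) *If $X$ is compact and $f,g$ are continuous, then $V=K\cap(-K)$, the set $X_*$ is closed, and*

$$\phi^*(d)=\inf_{x\in X_*}c(f(x),dg(x)).$$

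*Proof.* Each vector in $g(X)\cup R_+^q$ is the second component of a point of $Z$. By (3), $\langle\cdot,w\rangle$ is therefore bounded below on $Y$ for every $w\in K$. Hence $K\cap(-K)\subset V$. Under the hypothesis of (i) we have $K=R^q$, and (i) follows from (2).

For (ii), suppose that $-w\notin K$, and let $N>0$. The set

$$D=N\operatorname{conv}(g(X)\cup\{0\})+R_+^q$$

is a closed convex subset of $K$. So there is $y$ with $-\langle y,w\rangle<\inf_{z\in D}\langle y,z\rangle\le0$. Necessarily $y\ge0$, and we may scale $y$ so that $\langle y,w\rangle=N$. Then $\langle y,g(x)\rangle\ge-1$ on $X$, so $y\in Y$. As $N$ is arbitrary, $w\notin V$. Thus $V\subset-K$, and $V=K\cap(-K)$ because $V=-V$.

It follows that $X_*=g^{-1}(V)$ is closed and that $(f(x),g(x))\in Z_*$ for $x\in X_*$. By compactness, every point of $Z_*$ has the form $(f(x),w)$ with $w\ge g(x)$ and $w\in V$. For such a point, $-g(x)=-w+(w-g(x))\in K$, so $x\in X_*$. The formula now follows from the monotonicity of $c$. □

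## 3. Equivalence of dual functions.

We estimate $\Psi$ from below and from above, and then combine the estimates. Define

$$m(r)=\min_{(t,w)\in Z_*}\{t+r\tau(w)\}\le M_*.$$

The minimum is attained because $Z_*$ is closed, $t\ge0$, and $\tau$ has compact level sets. The first estimate shows that a multiplier can exclude the points of $Z\setminus Z_*$ at an arbitrarily small cost.

**Proposition 3.1.** *For every $r\ge1$, $\Psi(r)\ge m(r)$.*

*Proof.* We may assume that $m(r)>0$. Fix $0<\ell<m(r)$ and $0<\delta<1$. The set

$$S=\{(t,w)\in Z:t+r\tau(w)\le\ell\}$$

is compact and does not meet $Z_*$. If it is empty, then $\psi(0,r)\ge\ell$. Otherwise let $W$ be the convex hull of $\{w:(t,w)\in S\}$, which is compact.

For $(t,w)\in S$, the function $\langle\cdot,w\rangle$ is bounded below on $Y$ by (3). It is unbounded above on $Y$, since $w\notin V$. A convex combination of such functions is also unbounded above. Hence

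$$\sup_{y\in Y}\langle y,w\rangle=+\infty\qquad\forall w\in W.$$

Put $N=\ell/\delta$ and $Y^\circ=\{z:\langle y,z\rangle\le1\ \forall y\in Y\}$. The closed convex set $NY^\circ$ contains $0$ and is disjoint from $W$. Strong separation, followed by scaling, gives a vector $y$ with

$$\sup_{z\in NY^\circ}\langle y,z\rangle\le N<\min_{w\in W}\langle y,w\rangle.$$

The first inequality says that $y\in Y^{\circ\circ}$. By the bipolar theorem [11, Theorem 14.5], $Y^{\circ\circ}=Y$.

We use the multiplier $\delta y$. On $S$ we have $t+\delta\langle y,w\rangle+r\tau(w)\ge\delta N=\ell$. On $Z\setminus S$, (3) and $r\ge1$ give

$$t+\delta\langle y,w\rangle+r\tau(w)\ge(1-\delta)(t+r\tau(w))-\delta\ge(1-\delta)\ell-\delta.$$

In all cases, therefore, $\Psi(r)\ge(1-\delta)\ell-\delta$. Let $\delta\downarrow0$ and $\ell\uparrow m(r)$. □

For the upper estimate, put

$$\zeta(s)=s+\max_{\|u\|\le s}\sigma(u).$$

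We use Hoffman's error bound [6]: for each matrix $A$ there is a constant $H$ such that, whenever the system $Az\le h$ is solvable, every $z_0$ lies within distance $H\|(Az_0-h)^+\|$ of its solution set. The constant does not depend on $h$.

**Proposition 3.2.** *There is $C>0$ such that*

$$\Psi(r)\le t+r\zeta(C\|w^+\|)\qquad\forall r\ge1,\ (t,w)\in Z_*.$$

*Proof.* Since $\psi(0,r)\ge0$, it suffices to estimate $\psi(y,r)$ for those $y$ with $\psi(y,r)\ge0$. For such a $y$, (2) gives $\langle y/r,w\rangle\ge-t/r-\tau(w)$ on $Z$. Thus $y/r\in Y$ by (3). Applying the definition of $V$ to a basis of $V$, we find $C_1\ge1$, independent of $y$ and $r$, such that

$$|\langle y,z\rangle|\le C_1r\|z\|\qquad\forall z\in V.$$

Let $(t,w)\in Z_*$. The linear system $z\in V$, $z\ge w$ has the solution $z=w$, and its residual at $z_0=0$ is $\|w^+\|$. By Hoffman's bound it has a solution $z$ with $\|z\|\le H\|w^+\|$, where $H$ depends only on $V$. Since $(t,z)\in Z$,

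$$\psi(y,r)\le t+\langle y,z\rangle+r\tau(z)\le t+r\zeta(C_1H\|w^+\|).\qquad\square$$

We say that $\sigma$ has *order* $p>0$ if $\kappa\|u\|^p\le\sigma(u)\le\kappa'\|u\|^p$ near $0$ for some $\kappa,\kappa'>0$. Such inequalities then hold on every bounded set, with other constants. The next proposition applies the classical Slater bound for multipliers at the scale $r^{-1/p}$.

**Proposition 3.3.** *Let $\sigma$ have order $p\ge1$, and let the Slater condition hold. There is $C>0$ such that*

$$\Psi(r)\le t+Cr^{1/p}\|w^+\|\qquad\forall r\ge1,\ (t,w)\in Z.$$

*Proof.* Choose $\delta>0$ so small that $g(\hat x)\le-\delta e$ and that $\tau(w)\le(\|w\|/\delta)^p$ for $\|w\|\le\delta$. Put $\rho=\delta r^{-1/p}$. Then $r\tau(se)\le|s|/\rho$ for $|s|\le\rho$.

Again let $\psi(y,r)\ge0$. Testing (2) at $(f(\hat x),-\rho e)\in Z$ gives $\rho\langle y,e\rangle\le f(\hat x)+1$. Given $(t,w)\in Z$, put $s=\|w^+\|$, so that $(t,se)\in Z$. If $s\le\rho$, then

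$$\psi(y,r)\le t+s\langle y,e\rangle+r\tau(se)\le t+(f(\hat x)+2)s/\rho.$$

If $s>\rho$, the same bound follows from $\psi(y,r)\le M\le f(\hat x)$. □

To state the main result, set

$$R(r)=\max\{\|u\|:r\sigma(u)\le M\},\qquad \eta(s)=\max_{0\le t\le M}\{c(t,se)-t\}.$$

Note that $R(r)\to0$ as $r\to\infty$, and that $\eta(s)\to0$ and $\zeta(s)\to0$ as $s\downarrow0$.

**Theorem 3.4.** *Consider* (P), *with $c$ and $\sigma$ finite and continuous. There is $C>0$, independent of $r$ and $d$, such that the following statements hold for all $r\ge1$.*

(i) *For every $d>0$,*

$$\phi^*(d)-\eta\big(\|d\|R(r)\big)\le\Psi(r)\le\phi^*(d)+r\zeta(C/d_{\min}). \tag{5}$$

(ii) *If $\sigma$ has order $p\ge1$, then* (1) *holds. If $\sigma$ has order $p\le1$, then*

$$\phi_p^*\big(C^{-1}r^{1/p}e\big)\le\Psi(r)\le\phi_p^*\big(Cr^{1/p}e\big). \tag{6}$$

(iii) *If $\sigma$ has order $p\ge1$ and the Slater condition holds, then*

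$$\phi_p\big(C^{-1}r^{1/p}e\big)\le\Psi(r)\le\phi_1\big(Cr^{1/p}e\big). \tag{7}$$

*Proof.* Each inequality remains true when $C$ is increased, so we may treat them separately.

(i) Let $(t,w)$ attain $m(r)$. Then $t\le M$ and $\|w\|\le R(r)$. By Proposition 3.1,

$$\phi^*(d)\le c\big(t,\|d\|R(r)e\big)\le t+\eta\big(\|d\|R(r)\big)\le\Psi(r)+\eta\big(\|d\|R(r)\big).$$

For the second inequality, recall that $(M_*,0)\in Z_*$. The infimum defining $\phi^*(d)$ may therefore be restricted to points with $c(t,dw)\le M$. At these points, (A) gives $t\le c(t,dw)$ and $\|w^+\|\le M/(\gamma d_{\min})$. Apply Proposition 3.2 and take the infimum.

(ii) If $m(1)=0$, then $(0,0)\in Z_*$, so $M_*=0$ and all the terms vanish. Otherwise $0<m(1)\le m(r)\le\Psi(r)\le M$. For $\ell>0$ and $0\le t\le\ell$,

$$\min\{1,p\}\,\ell^{p-1}(\ell-t)\le\ell^p-t^p\le\max\{1,p\}\,\ell^{p-1}(\ell-t). \tag{8}$$

Hence there is $C_0$ such that $C_0^{-1}(\ell-t)\le\ell^p-t^p\le C_0(\ell-t)$ whenever $\ell\in[m(1),M]$ and $0\le t\le\ell$.

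On the compact set $\{\tau\le M\}$ we have $\tau(w)\ge\kappa\sum_j|w_j|^p$ for some $\kappa>0$. At a point $(t,w)$ attaining $m(r)$, it follows that

$$m(r)^p\ge t^p+C_0^{-1}r\tau(w)\ge c_p\big(t,(\kappa r/C_0)^{1/p}w\big)^p.$$

Together with Proposition 3.1, this proves the lower bounds in (1) and (6).

Next, there is $C_2$ such that

$$\Psi(r)\le t+C_2r\|w^+\|^{\min\{p,1\}}\qquad\forall(t,w)\in Z_*.$$

This follows from Proposition 3.2 when $\|w^+\|\le1$, and from $\Psi(r)\le M$ otherwise. For $p\ge1$ it gives the upper bound in (1). For $p\le1$ it gives

$$\Psi(r)^p\le t^p+C_0C_2r\|w^+\|^p,$$

by (8) if $t\le\Psi(r)$ and trivially if not. This is the upper bound in (6).

(iii) The lower bound follows from (1) and (4). The upper bound follows from Proposition 3.3 and (2). □

*Remark 3.1.* Let $r\to\infty$ in the first inequality of (5), and let $d_{\min}\to\infty$ in the second. We obtain $M_A=\sup_{d>0}\phi^*(d)$, and this supremum is $M_N$ by (4) and the first part of Lemma 2.1. Thus [18, Theorem 3.5] is the limiting case of (5).

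**Corollary 3.5.** *Let $\sigma$ be continuous and of order $p\le1$. Then $\Psi(r)=M$ for some finite $r$ if and only if $\phi_p^*(\lambda e)=M$ for some finite $\lambda$. In particular, let $\sigma$ be a norm, $X$ compact, and $f,g$ continuous. Then a finite $r$ closes the gap if and only if, for some $\lambda\ge0$,*

$$f(x)+\lambda\sum_jg_j(x)^+\ge M\qquad\forall x\in X_*. \tag{9}$$

*Proof.* Use (6), the monotonicity of the dual functions, and Lemma 2.3(ii). □

By comparison, a zero gap *with dual attainment* for the sharp Lagrangian is equivalent to the validity of (9) on all of $X$ for some $\lambda$; see [10]. The two conditions differ.

*Example 3.1.* Let $X=[0,1]$, $f(x)=1-\sqrt x$, and $g(x)=x$. Then $M=1$, $K=R_+$, and $X_*=\{0\}$. By Proposition 3.1, $\Psi(r)=1$ for all $r\ge1$. However, $\phi_1(\lambda)=1-1/(4\lambda)$ for $\lambda\ge1/2$. Hence the upper bound in (1) fails if $\phi_1^*$ is replaced by $\phi_1$.

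## 4. Rates of decay of the duality gaps.

The *exponent* of a bounded function $\Delta:[1,\infty)\to R_+$ is

$$\sup\{\theta\ge0:\Delta(\lambda)=O(\lambda^{-\theta})\text{ as }\lambda\to\infty\}\in[0,\infty].$$

We use the conventions $1/0=\infty$ and $1/\infty=0$. Put $v_*(s)=\inf\{t:(t,w)\in Z_*,\ w\le se\}$. Let $\alpha$, $a_k$, and $b$ be the exponents of

$$M-v_*(1/\lambda),\qquad M-\phi_k^*(\lambda e),\qquad M-\Psi(\lambda),$$

respectively. Under the convexified Slater condition, $a_k$ is the exponent of the nonlinear gap of (P) itself.

The following elementary lemma is a rate version of the generalized calmness criterion for exactness in [14]. It allows all the nonlinear gaps to be described by the single number $\alpha$.

**Lemma 4.1.** *For $0<k\le\infty$, we have $1/a_k=(1/\alpha-1/k)^+$. In particular, $a_\infty=\alpha$.*

*Proof.* If $M=0$, all the exponents are infinite. Let $M>0$. The case $k=\infty$ follows from

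$$v_*(M/\lambda)\le\phi_\infty^*(\lambda e)\le\max\{v_*(M/(2\lambda)),\,M/2\}.$$

For $k<\infty$, put $\omega(s)=M^k-v_*(s)^k$ and $D(\lambda)=M^k-\phi_k^*(\lambda e)^k$. By (8), these are comparable, up to constant factors, to $M-v_*(s)$ and $M-\phi_k^*(\lambda e)$. Since $\|w^+\|^k\le\sum_j(w_j^+)^k\le q\|w^+\|^k$,

$$\sup_{s\ge0}\{\omega(s)-q(\lambda s)^k\}\le D(\lambda)\le\sup_{s\ge0}\{\omega(s)-(\lambda s)^k\}.$$

Let $0<\alpha'<k$, and define $a'$ by $1/a'=1/\alpha'-1/k$. Suppose that $\omega(s)=O(s^{\alpha'})$ as $s\downarrow0$. As $\omega$ is bounded and nondecreasing, $\omega(s)\le Cs^{\alpha'}$ for all $s\ge0$ and some $C$. Only points with $s^{k-\alpha'}\le C\lambda^{-k}$ can give a positive term on the right, so $D(\lambda)=O(\lambda^{-a'})$.

Conversely, suppose that $D(\lambda)=O(\lambda^{-a'})$. Taking $\lambda=s^{-\alpha'/a'}$ on the left gives $\omega(s)\le D(\lambda)+qs^{\alpha'}=O(s^{\alpha'})$. The map $\alpha'\mapsto a'$ is an increasing bijection of $(0,k)$ onto $(0,\infty)$, and the formula follows. □

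**Theorem 4.2.** *Let $\sigma$ be continuous and of order $p$. If $p\le1$, then $1/b=(p/\alpha-1)^+$. If $p\ge1$, then*

$$\Big(\frac1\alpha-1\Big)^+\le\frac1b\le\Big(\frac p\alpha-1\Big)^+. \tag{10}$$

*If $p\ge1$ and the Slater condition holds, then*

$$p\Big(\frac1\alpha-1\Big)^+\le\frac1b\le\Big(\frac p\alpha-1\Big)^+. \tag{11}$$

*Proof.* For $C,\theta>0$, the function $r\mapsto M-\phi_k^*(Cr^\theta e)$ has exponent $\theta a_k$. Thus (6) gives $b=a_p/p$, (1) gives $a_p/p\le b\le a_1$, and (7) gives $b\le a_1/p$. Apply Lemma 4.1. □

In particular, the augmented gap decays polynomially if and only if the nonlinear gaps of the reduced problem do. For $p=2$ and $\alpha=a_1/(1+a_1)$, we obtain the ranges stated in the introduction. We next show that there is no further restriction on the pair $(\alpha,b)$.

**Theorem 4.3.** *Let $q\ge2$, and let $\sigma$ be any continuous augmenting function of order $p>1$ on $R^q$. Suppose that $\alpha\in(0,\infty)$ and $b\in(0,\infty]$ satisfy* (10). *Then these are the exponents of a problem with compact $X$, continuous $f$, and affine $g$ that satisfies the convexified Slater condition. If* (11) *holds, the problem can be chosen to satisfy the Slater condition.*

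*Proof.* Suppose first that $b<\infty$, and put $\beta=pb/(1+b)$. Then $b=\beta/(p-\beta)$, and the second inequality of (10) gives $\alpha\le\beta<p$. Let

$$X=X_1\cup X_2\cup\{\hat x\}\subset R^2,\qquad X_1=[-1,1]\times\{0\},\qquad X_2=\{0\}\times[0,1].$$

Define $g(x)=(x_1,x_2,-1,\dots,-1)$ and

$$f(x)=2-(x_1^+)^\beta-x_2^\alpha\quad\text{on }X_1\cup X_2,\qquad f(\hat x)=3.$$

For (10), take $\hat x=(1,-1)$ and $\theta=1$. Then $2g(-1,0)+g(\hat x)<0$, so the convexified Slater condition holds. For (11), take the Slater point $\hat x=(-1,-1)$ and $\theta=1/p$. In either case the assumed range gives

$$b\le\theta\alpha/(1-\alpha)\qquad\text{if }\alpha<1. \tag{12}$$

We have $V=R^q$, $M=2$, and $v_*(s)=2-s^\alpha$ for $0\le s\le1$. Thus $\alpha$ has the required meaning.

To bound the augmented gap from below, test $\psi(y,r)$ at $x=(\pm s,0)$ and $w=(\pm s,0,\dots,0)$, and average. The multiplier cancels, and for small $s>0$ we obtain

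$$\Psi(r)\le2-s^\beta/2+\kappa'rs^p.$$

Choosing $s^{p-\beta}=1/(4\kappa'r)$ gives $M-\Psi(r)\ge\frac14(4\kappa'r)^{-b}$ for large $r$.

To bound the gap from above, choose $\kappa\in(0,1]$ such that $\tau(w)\ge\kappa\min\{1,\|w\|\}^p$ on $R^q$. Let $\mu=\kappa r^\theta$, with $r$ so large that $\mu\ge1$, and let $y=(0,\mu,0,\dots,0)$. We estimate

$$E=f(x)+\mu w_2+r\tau(w),\qquad w\ge g(x),$$

in three cases.

*Case 1.* $x\in X_1$. Here $w_2\ge0$ and $s=x_1^+\le\min\{1,\|w\|\}$. Therefore

$$E\ge2-s^\beta+\kappa rs^p\ge2-(\kappa r)^{-b}.$$

*Case 2.* $x\in X_2$. Here $E\ge2-x_2^\alpha+\mu x_2$. If $\alpha\ge1$, this is at least $2$. If $\alpha<1$, it is at least $2-\mu^{-\alpha/(1-\alpha)}$, and $\mu^{-\alpha/(1-\alpha)}=O(r^{-b})$ by (12).

*Case 3.* $x=\hat x$. With $s=\min\{1,\|w\|\}$ we have $w_2\ge-s$, so

$$E\ge3-\kappa r^\theta s+\kappa rs^p.$$

If $\hat x=(1,-1)$, then $s=\theta=1$ and $E\ge3$. If $\hat x=(-1,-1)$, put $z=r^{1/p}s$. Then $E\ge3-\kappa(z-z^p)\ge2$.

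Hence $M-\Psi(r)=O(r^{-b})$, and the augmented gap has exponent $b$.

If $b=\infty$, then (10) forces $\alpha\ge1$. Omit the term $(x_1^+)^\beta$ from $f$. The function $v_*$ is unchanged, and all three cases give $E\ge2$. Thus $\Psi(r)=M$ for large $r$. □

## 5. Necessity of the hypotheses.

We first determine, for compact problems, when the reduction can be omitted. Recall that $X_*$ depends only on $X$ and $g$.

**Theorem 5.1.** *Let $X$ be compact, and let $g$, $c$, and $\sigma$ be continuous.*

(i) *Suppose that $X_*$ is a neighborhood of $X_0$ relative to $X$. Then, for every continuous $f\ge0$, we have $\phi^*(d)=\phi(d)$ whenever $d_{\min}$ is sufficiently large.*

(ii) *Suppose that it is not, and let $\epsilon(\lambda)>0$ tend to $0$ as $\lambda\to\infty$. Then there is a continuous $f\ge0$ such that $\Psi(r)=M$ for all $r\ge1$, while*

$$\limsup_{\lambda\to\infty}\frac{M-\sup_{0\le d\le\lambda e}\phi(d)}{\epsilon(\lambda)}=+\infty.$$

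*Proof.* (i) The closure of $X\setminus X_*$ is compact and does not meet $X_0$. So there is $s_0>0$ with $\max_jg_j\ge s_0$ on $X\setminus X_*$. On this set, for large $d_{\min}$,

$$c(f(x),dg(x))\ge\gamma d_{\min}s_0\ge M\ge\phi^*(d).$$

The assertion follows from Lemma 2.3(ii).

(ii) Choose distinct points $x_i\in X\setminus X_*$ converging to a point of $X_0$. Then $s_i=\|g(x_i)^+\|$ is positive and tends to $0$. With $\eta$ defined using $M=1$, put

$$\lambda_i=s_i^{-1/2},\qquad h_i=\eta(\sqrt{s_i})+\sqrt{\epsilon(\lambda_i)}.$$

Since $h_i\to0$, we may assume that $h_i\le1$ for all $i$. Define $f=1$ on $X_*$ and $f(x_i)=1-h_i$. This function is continuous on the closed set $X_*\cup\{x_i:i\ge1\}$. By Tietze's theorem it extends to a continuous function $f:X\to[0,1]$.

Now $M=1$. By the proof of Lemma 2.3(ii), every point of $Z_*$ has $t=1$. Proposition 3.1 therefore gives $\Psi(r)=1$ for $r\ge1$. On the other hand, for $0\le d\le\lambda_ie$,

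$$\phi(d)\le c(1-h_i,\sqrt{s_i}\,e)\le1-h_i+\eta(\sqrt{s_i})=1-\sqrt{\epsilon(\lambda_i)}.$$

This proves (ii). □

In case (i), Theorem 3.4 holds for (P) itself at large parameter values, and the exponents $a_k$ are those of (P). In case (ii), even a vanishing augmented gap implies no rate for the nonlinear gap.

Finally, we drop the continuity assumptions on $c$ and $\sigma$ and return to the qualitative statement of [18].

**Theorem 5.2.** *Let $c$ be any real-valued nondecreasing function satisfying* (A) *and* (B). *Let $\sigma$ be any augmenting function, possibly nonconvex or extended-valued. The following statements are equivalent:*

(i) *for every problem* (P) *with $q$ constraints, $M_A=M$ if and only if $M_N=M$;*

(ii) *for every such problem, $M_A=M_N$;*

(iii) *$c$ is continuous at every point $(t,0)$, and $\inf\{\sigma(u):u<0\}=0$.*

*Proof.* Lemma 2.1 shows that (iii) implies (ii), and clearly (ii) implies (i). Suppose that (iii) fails. For $0\le t_0<t_1$, consider the problem with

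$$X=\{(0,0)\}\cup\{(s,1/s):0<s\le1\},\qquad g(x)=x_1e,$$

$$f(x)=t_0+x_1+(t_1-t_0)(1-x_1x_2).$$

The set $X$ is closed, $f(0,0)=t_1$, and $f(s,1/s)=t_0+s$. Thus $M=t_1$ and $M_*=t_0$.

*Case 1.* $\kappa=\inf\{\sigma(u):u<0\}>0$, possibly infinite. Take $t_0=0$ and $t_1=c(1,e)+1$. Then $\psi(0,r)\ge\min\{t_1,r\kappa\}$, so $M_A=M$. For each $d\ge0$ and all small $s$, however, $\phi(d)\le c(s,sd)\le c(1,e)$. Hence $M_N<M$.

*Case 2.* The infimum in (iii) is zero, but $c$ is discontinuous at some point $(t_0,0)$. Within distance $s$ of this point we have $t\le c(t,w)\le c(t_0+s,se)$. Discontinuity therefore implies that

$$t_1:=\inf_{s>0}c(t_0+s,se)>t_0.$$

With these values, $\phi(e)=t_1$, so $M_N=M$. By Lemma 2.1, $M_A=t_0<M$.

In both cases (i) fails. □
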